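# Sharp Limits on the Age of Information Gain of Partial Offloading in Dense Edge Networks with Exponential FCFS Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much offloading can reduce the mean age of information (MAoI) when a large number $N$ of devices hold equal, static shares of one base station. We use the partial offloading architecture of Dong *et al.*, with Poisson tasks, independent exponential service times, and first-come-first-served queues that discard nothing. Policies are stationary and causal, and do not see service times in advance. We measure the MAoI saved relative to optimised local computing, summed over the cell. A jointly optimised fixed offloading ratio and task rate save an amount of order $1/N$. The best policies that split every task adaptively save an amount of order $(\ln N)^{3/4}e^{-2\sqrt{a\ln N}}$, where $a\approx0.633$, which also vanishes. A threshold policy that offloads only whole tasks saves an amount of order $\ln N$, and is optimal among all these policies up to an additive constant. All three leading constants are found exactly. The gain of the fixed-ratio scheme can therefore be multiplied by a factor of order $N\ln N$, and by no more.

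**Index Terms.** Age of information, mobile edge computing, partial offloading, fork–join queues, lower bounds.

## I. Introduction

Monitoring and control applications act on the results of computations, and these results lose value as their input data grow old. The age of information (AoI) measures this staleness [1]. In mobile edge computing (MEC), a user equipment (UE) can lower its AoI by passing work to a base station (BS). However, each UE receives only a thin share of the BS in a dense cell. How to use such a share is thus a basic question for large-scale MEC networks.

Several works studied the mean AoI (MAoI) under a fixed computing offloading ratio (COR). In [2] and [3], the local and remote parts of a task are processed in sequence, and a well-chosen COR was shown numerically to be beneficial. The closest work is that of Dong *et al.* [4], where the two parts run in parallel and the UEs share the BS equally. By optimising the COR and the task generation rate (TGR), they reported MAoI reductions of 51% and 61% against local and remote computing with 25 UEs per cell. On this basis they recommended partial offloading for large-scale networks. Random routing of whole updates to parallel queues was analysed in [5], [6].

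Other works considered state-dependent decisions. Queue-length thresholds for offloading were studied in [7] as a game with delay costs. Spencer, Sudan and Xu [8], building on [9], treated a shared server as a budget for diverting jobs from a local queue. They proved that a threshold is asymptotically delay-optimal among online policies in heavy traffic. We borrow both this viewpoint and the threshold rule. In [10], an age threshold selects the server while a single task is in flight. These three models do not split tasks, so no task waits for its slower part. Two questions remain:

1. How much of the gain in [4] survives as the number $N$ of UEs per cell grows?
2. How far can it be improved by choosing the COR separately for each task?

We answer both for independent exponential service, first-come-first-served (FCFS) queues and stationary causal policies. The *cell saving* is the MAoI reduction against optimised local computing, summed over the $N$ UEs. The contributions are as follows.

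1. With a fixed COR, the optimal cell saving is asymptotic to an explicit constant times $1/N$. For every $N$, the reductions against optimised local and remote computing add up to at most 100%. The pair 51% and 61% is thus unattainable when every task is fully processed.
2. Over all policies, the optimal cell saving is an explicit constant times $\ln N$, up to a bounded error. It is achieved without splitting any task.
3. Over policies that split every task, we find the exact asymptotics of the optimal cell saving. It is $N^{1-o(1)}$ times that of a fixed COR, yet tends to zero.

Section II gives the model and Section III the results. Section IV evaluates finite cells, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

Each of the $N$ UEs in a cell receives a fraction $1/N$ of the bandwidth $B_{\rm tot}$ and of the edge computing frequency $f_{\rm B}$. As in [4], geometry and interference enter only through the successful transmission probability $\Theta$ at the signal-to-interference threshold $\tau$. This probability depends neither on $N$ nor on the policy, so it suffices to study one UE.

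The unit of time is the mean local computing time of a whole task. Let $f_{\rm U}$ be the UE frequency and $c$ the number of cycles per bit. The mean transmission and edge computing times of a whole task are
$$K=kN,\qquad H=hN,\qquad\text{where}\quad k=\frac{f_{\rm U}}{cB_{\rm tot}\Theta\log_2(1+\tau)},\quad h=\frac{f_{\rm U}}{f_{\rm B}}.$$
We write $m=\max\{k,h\}$, $M=mN$, $\kappa=k^2+kh+h^2$ and $L=\ln N$. Limits are taken as $N\to\infty$ with $k,h$ fixed. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $k$ and $h$.

### B. Computing Offloading Model

Task $n\in\mathbb Z$ is generated at time $t_n$. The gaps $A_n=t_n-t_{n-1}$ are independent and exponential with rate $\xi$, the TGR. A task with COR $\beta_n\in[0,1]$ requires the times
$$(1-\beta_n)X_n,\qquad \beta_nKY_n,\qquad \beta_nHZ_n$$
at the local processor, the transmitter and the edge server, respectively. All $X_n,Y_n,Z_n$ are unit exponentials, independent of each other and of the gaps. Let $S_n$ be the factor of the slower remote stage, namely $Y_n$ if $K\ge H$ and $Z_n$ otherwise.

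The three queues are FCFS with infinite buffers, and the last two are in tandem. An empty part joins no queue. The task finishes at the time $t'_n$ when all its nonempty parts have finished.

A *policy* chooses $\xi$, and chooses $\beta_n$ from the history $\mathcal F_n$ of generation times, service completions, earlier decisions and independent coin tosses up to $t_n$. We consider the steady state, in which all these sequences are jointly stationary and ergodic. Causality is used in two ways:

- The variables $(X_j,Y_j,Z_j,A_{j+1})_{j\ge n}$ are independent of $\mathcal F_n$ and the earlier service requirements.
- Given $\mathcal F_n$, the residual times of the parts in the local queue are independent exponentials with their original means.

No server may be overloaded, so we require
$$\xi\,\mathbb E[1-\beta_0]\le1,\qquad \xi M\,\mathbb E[\beta_0]\le1.\tag{1}$$
We compare three nested classes.

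1. *Fixed COR:* $\beta_n=\beta\in(0,1)$ for all $n$.
2. *Splitting policies:* $0<\beta_n<1$ for all $n$.
3. *All policies:* $0\le\beta_n\le1$, so that results may arrive out of order.

The first class is the scheme described in [4]. However, the evaluation there both shortens the service times and thins the two arrival streams to rates $(1-\beta)\xi$ and $\beta\xi$. This accounts for only a fraction $(1-\beta)^2+\beta^2$ of the work. Here each split task feeds both branches, and the closed-form MAoI of [4] is not used.

### C. Investigated Performance Metrics

The AoI $\Delta(t)$ is the time since the generation of the freshest finished task, and the MAoI $\bar\Delta$ is its time average. Put $D_n=\min_{j\ge n}t'_j-t_n$.

The AoI equals the length of the set of instants $s\le t$ such that no task generated after $s$ has finished by $t$. An instant $s\in(t_{n-1},t_n)$ stays in this set for a time $t_n-s+D_n$. Averaging over $s$ gives
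$$\bar\Delta=1/\xi+\xi\,\mathbb E[A_0D_0].\tag{2}$$

Under local computing, the MAoI is [1]
$$f(\xi)=1+\frac1\xi+\frac{\xi^2}{1-\xi},\qquad 0<\xi<1 .$$
This function satisfies $f''\ge32$. Its minimum is $\Delta_*\approx3.4844$, attained at $\rho\approx0.5310$. Let $a=\ln(1/\rho)\approx0.6330$.

The cell saving of a policy is $N(\Delta_*-\bar\Delta)$. Its suprema over the three classes, including the choice of TGR, are denoted by $\Sigma_N^{\rm fix}$, $\Sigma_N^{\rm split}$ and $\Sigma_N^{\rm all}$.

## III. Performance Analysis

We first bound what offloading saves at the local processor. We then weigh this against the cost of the remote branch in each class.

### A. Local Gain and Waiting Loss

Let $Q_n$ and $W_n$ be the number of parts and the workload that task $n$ finds in the local queue, including the part in service. Put $T_n=W_n+(1-\beta_n)X_n$, so that $W_{n+1}=(T_n-A_{n+1})^+$.

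For $\xi<1$, hats denote the same quantities under local computing with the same $A_n$ and $X_n$. Monotonicity of the recursion gives $T_n\le\hat T_n$ and $Q_n\le\hat Q_n$. Moreover,
$$\mathbb P(\hat Q_0=q,\ A_0\in dx)=(1-\xi)\xi^qe^{-x}dx\quad(q\ge1),\qquad \xi\,\mathbb E[A_0;\hat Q_0=0]=1-\xi^2.\tag{3}$$
The first formula is the sum of $(1-\xi)\xi^{q+j-1}\cdot e^{-x}x^j/j!\cdot\xi e^{-\xi x}dx$ over the number $j\ge0$ of departures during the gap. The second follows by subtraction.

Define the *local gain* and an auxiliary variable by
$$g=\xi\,\mathbb E[A_0(\hat T_0-T_0)],\qquad \Gamma=A_0+\frac{\hat Q_0+2}{1-\xi}.$$

**Lemma 1.** *Every policy with $\xi<1$ satisfies*
$$\frac{\xi}{1-\xi}\,\mathbb E\big[\beta_0(W_0-1/\xi)\big]\le g\le\xi\,\mathbb E[\beta_0\Gamma].$$

*Proof.* See Appendix A. ∎

Under a splitting policy, tasks finish in order. Hence $D_0=\max\{T_0,R_0\}$, where $R_n$ is the remote system time of task $n$. With the *waiting loss* $\ell=\xi\,\mathbb E[A_0(R_0-T_0)^+]$, we obtain
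$$\bar\Delta=1/\xi+\xi\,\mathbb E[A_0T_0]+\ell,\tag{4}$$
which equals $f(\xi)-g+\ell$ when $\xi<1$.

Put $\sigma_j=\beta_j(KY_j+HZ_j)$. The tandem departure time $t_0+R_0$ is the maximum over $i\le l\le0$ of $t_i+\sum_{j=i}^l\beta_jKY_j+\sum_{j=l}^0\beta_jHZ_j$. Therefore
$$R_0\le\max_{r\ge0}\Big(\sum_{j=-r}^0\sigma_j-(t_0-t_{-r})\Big).\tag{5}$$

**Lemma 2.** *Let $\Delta_{\rm r}$ be the MAoI of remote computing with optimised TGR. For every $N$, fixed COR $\beta$ and TGR,*
$$\bar\Delta\ge(1-\beta)\Delta_*,\qquad \bar\Delta\ge\beta\Delta_{\rm r}\ge\beta M\Delta_*.$$
*Consequently, $(1-\bar\Delta/\Delta_*)+(1-\bar\Delta/\Delta_{\rm r})\le1$.*

*Proof.* Use $D_0\ge T_0$ or $D_0\ge R_0$ in (2). The two branches are the local and remote computing systems with time scaled by $1-\beta$ and $\beta$. Setting the service times of the faster remote stage to zero gives $\Delta_{\rm r}\ge M\Delta_*$. ∎

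In particular, reductions of 51% and 61% against the two optimised baselines cannot hold together.

### B. Age of Information Analysis

The three theorems below concern the model of Section II. The first solves the joint COR and TGR optimisation in dense cells.

**Theorem 1.** *With a fixed COR,*
$$\Sigma_N^{\rm fix}\sim\frac{\Delta_*^2}{4(1-\rho^2)\kappa N}\approx\frac{4.227}{\kappa N}.$$
*This is achieved by $\beta=\Delta_*/(2(1-\rho^2)\kappa N^2)$ and $\xi=\rho/(1-\beta)$. Furthermore, whenever $M\ge8$, every fixed COR and TGR satisfy $\bar\Delta\ge\Delta_*-\Delta_*^2/M^2$.*

*Proof.* See Appendix B. ∎

The remote branch could carry a COR of order $1/N$, but only a COR of order $1/N^2$ is useful. The obstacle is that tasks which find the local processor idle must wait for their remote parts.

To use the remaining capacity, define the *threshold policy* for large $N$ as follows. Take $\xi=\rho$, and let $q$ be the largest integer with $(1-\rho)\rho^{q+1}\ge2/M$. A task that finds $Q_n\ge q$ is offloaded whole with probability $p$. Every other task is computed locally. The value $p\le1/2$ is chosen so that tasks are offloaded at rate $(1-1/L)/M$.

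**Theorem 2.** *Over all policies,*
$$\Sigma_N^{\rm all}=\frac{\ln N}{m(1-\rho)a}+O(1),\qquad\text{where}\quad\frac1{(1-\rho)a}\approx3.369.$$
*The threshold policy attains this value up to $O(1)$. Moreover, every policy with $\bar\Delta\le\Delta_*$ has $|\xi-\rho|=O(\sqrt{L/N})$.*

*Proof.* See Appendix C. ∎

Under this policy the BS relieves local bursts, and no later local result waits for it. A splitting policy lacks this freedom, because one slow remote part holds up the tasks behind it. The next theorem gives the exact cost of that restriction.

**Theorem 3.** *Over splitting policies,*
$$\Sigma_N^{\rm split}\sim\frac{\sqrt\pi}{m\,a^{5/4}}\,(\ln N)^{3/4}\,e^{-2\sqrt{a\ln N}}.$$
*For each fixed $\eta\in(0,1)$, a fraction at least $\eta^4-o(1)$ of this saving is achieved by $\xi=\rho$ and*
$$\beta_n=\frac1M\min\Big\{\eta^4N^{-1/(Q_n+1)},\ \frac1{\ln N}\Big\}.\tag{6}$$

*Proof.* See Appendix D. ∎

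The exponent reflects a balance. A task with $i-1$ local parts ahead of it can afford a remote part of mean duration about $N^{-1/i}$, and such tasks have frequency of order $\rho^i$. The product is largest near $i=\sqrt{L/a}$.

**Corollary 1.** *The ratio $\Sigma_N^{\rm all}/\Sigma_N^{\rm fix}$ has exact order $N\ln N$, while $\Sigma_N^{\rm split}/\Sigma_N^{\rm fix}=N^{1-o(1)}$. For all sufficiently large $N$, the threshold policy has a lower MAoI than every splitting policy.*

*Proof.* Compare Theorems 1–3. ∎

The last conclusion also holds when one task size determines all three service times.

**Corollary 2.** *Suppose instead that $X_n=Y_n=Z_n$. Every splitting policy, even one that knows the task sizes, has cell saving below $\Delta_*/m$. The threshold policy still saves at least $L/(m(1-\rho)a)-O(1)$.*

*Proof.* We use the standard comparison with a pooled server. Under splitting, tasks $-r,\dots,0$ are all served within $[t_{-r},t'_0]$. The length of this interval is at least both $\sum(1-\beta_j)X_j$ and $M\sum\beta_jX_j$, and hence at least $\frac{M}{M+1}\sum X_j$. Thus $D_0$ dominates the system time of an M/M/1 queue with mean service time $M/(M+1)$, and $\bar\Delta\ge\Delta_*M/(M+1)$. The analysis of the threshold policy in Appendix C uses only the means of $Y_n$ and $Z_n$. ∎

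## IV. Numerical Results and Analysis

To compare finite cells, consider the simpler rule that offloads a whole task exactly when $Q_n=q$. The local queue is then M/M/1/$q$, with stationary probabilities $\pi_j\propto\xi^j$. The remote branch is stable if $M\xi\pi_q<1$.

Ignoring remote results can only increase the MAoI. By the argument for (2), the MAoI is then the mean time from a stationary instant until the next admitted task finishes. From state $j$, this time consists of $j+1$ services and possibly one idle period. Its mean is $j+1+\xi^{-1}(1+\xi)^{-\min\{j,q-1\}}$. Averaging gives
$$\bar\Delta\le1+\frac{1+1/\xi+\sum_{j=0}^qj\xi^j}{\sum_{j=0}^q\xi^j}.\tag{7}$$
For $q=1,2$, the right side agrees with the finite-buffer formulas of [11].

The parameters of [4, Table I] give $k=1/(45\Theta)$ and $h=1/45$. For illustration we take $\Theta=1/2$. The table lists MAoI reductions against optimised local computing, evaluated from Theorem 1 and (7) without simulation.

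| $N$ | $M$ | Best fixed COR | Whole-task rule | $(q,\xi)$ |
|---|---|---|---|---|
| 225 | 10 | at most 3.5% | at least 11.1% | (2, 0.57) |
| 900 | 40 | at most 0.22% | at least 5.5% | (4, 0.55) |
| 2250 | 100 | at most 0.035% | at least 2.6% | (5, 0.52) |

The gap between the fixed-COR scheme and whole-task offloading is thus already substantial with a few hundred UEs per cell.

## V. Conclusion

We have found the largest MAoI saving available to three classes of offloading policies in dense cells. With independent exponential service, the cell saving vanishes under every causal policy that splits all tasks. Whole-task threshold offloading makes it grow logarithmically, which is the best possible order. These limits assume Poisson generation, static BS shares and FCFS service without discarding. Dynamic sharing of the BS among the UEs is left for future work.

## Appendix A: Proof of Lemma 1

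We use a relative value function of the uncontrolled queue, a standard device in dispatching problems [12].

Consider an M/M/1 busy period that starts at time zero with workload $t$. Let $u(t)$ be the mean time of its last arrival, counted as zero if there is none. We first show that
$$\frac{t-1/\xi}{1-\xi}\le u(t)\le\frac t{1-\xi}.\tag{8}$$
The busy period has mean $t/(1-\xi)$, which gives the upper bound.

Its final arrival-free stretch exceeds $r$ only if some descent of the workload through level $r$ is followed by $r$ time units without an arrival. After each descent, the workload stays at or below $r$ for the rest of the busy period with probability at least $1-\xi$. Indeed, $1-\xi$ is the probability that arriving work never exceeds elapsed time. The mean number of descents is therefore at most $1/(1-\xi)$. By the strong Markov property, the stretch exceeds $r$ with probability at most $e^{-\xi r}/(1-\xi)$. Integrating over $r$ proves (8).

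Let $A$ and $X$ be a generic gap and service time. Conditioning on the first arrival gives
$$u(t)=\mathbb E\big[\mathbf 1\{A<t\}\,(A+u(t-A+X))\big].$$
Put $V(t)=\int_0^tu$. Integrating the last identity shows that
$$\mathbb E\big[A((t-A)^++X)+V((t-A)^++X)\big]-V(t)=c_0$$
for a constant $c_0$ and all $t\ge0$.

Substitute $t=T_{-1}$, which is independent of $(A_0,X_0)$. Stationarity gives $\mathbb EV(T_{-1})=\mathbb EV(T_0)$, and this is finite by (8) and $T_0\le\hat T_0$. Hence
$$c_0=\mathbb E[A_0(W_0+X_0)+V(W_0+X_0)-V(T_0)].$$
For local computing this reads $c_0=\mathbb E[A_0\hat T_0]$. Consequently,
$$g=\xi\,\mathbb E\Big[A_0\beta_0X_0+\int_{T_0}^{W_0+X_0}u(t)\,dt\Big].$$
The integration interval has length $\beta_0X_0$ and lies in $[W_0,W_0+X_0]$. The lemma now follows from (8), the independence of $X_0$ from $(\mathcal F_0,W_0)$, the moment $\mathbb EX_0^2=2$, and $\mathbb E[W_0\mid\mathcal F_0]\le Q_0\le\hat Q_0$. ∎

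## Appendix B: Proof of Theorem 1

Let $x=(1-\beta)\xi$ be the local load. A finite MAoI requires $x<1$, and then (4) becomes $\bar\Delta=(1-\beta)f(x)+\ell$.

*Converse.* Suppose that $\bar\Delta\le\Delta_*$. Lemma 2 gives $\beta M\le1$, and so $f(x)\le\Delta_*/(1-1/M)$. Thus $x\to\rho$ as $N\to\infty$. For $M\ge8$, we have $f(x)<4<f(0.7)$, whence $1-x^2>1/2$.

Restrict the loss to the event $W_0=0$ and use $R_0\ge\sigma_0$. By (3), after rescaling time,
$$\ell\ge(1-x^2)\,\mathbb E(\sigma_0-X_0)^+=(1-x^2)\,\mathbb E[\sigma_0-1+e^{-\sigma_0}].\tag{9}$$
Since $\sigma_0\ge\beta MS_0$, the last expectation is at least $(\beta M)^2/(1+\beta M)\ge(\beta M)^2/2$. Therefore, for $M\ge8$,
$$0\le\Delta_*-\bar\Delta\le\beta\Delta_*-\beta^2M^2/4\le\Delta_*^2/M^2.$$
This proves the finite bound and also forces $\beta=O(N^{-2})$.

Now apply $s-1+e^{-s}\ge s^2/2-s^3/6$ and $\mathbb E\sigma_0^2=2\kappa N^2\beta^2$ in (9). This gives
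$$\Delta_*-\bar\Delta\le\beta\Delta_*-(1-\rho^2-o(1))\kappa N^2\beta^2.$$
Maximising over $\beta$ yields the stated asymptotic upper bound on the saving.

*Achievability.* Take $\beta$ and $\xi$ as in the theorem, so that $x=\rho$. By (5), $R_0\le\tilde W+\sigma_0$, where $\tilde W$ is the waiting time in an M/G/1 queue with service times $\sigma_j$. The Pollaczek–Khinchine moment formulas give
$$\mathbb E\tilde W=\frac{\xi\,\mathbb E\sigma_0^2}{2(1-\xi\,\mathbb E\sigma_0)},\qquad \mathbb E\tilde W^2=2(\mathbb E\tilde W)^2+\frac{\xi\,\mathbb E\sigma_0^3}{3(1-\xi\,\mathbb E\sigma_0)}=O(N^{-3}).$$

Write $\|U\|^2=\xi\,\mathbb E[A_0U^2]$. Since $\tilde W$ is nonincreasing in $A_0$, we have $\|\tilde W\|^2\le\mathbb E\tilde W^2$. The density of $(1-\beta)X_0$ is at most $1/(1-\beta)$. Integrating out $X_0$ and using the triangle inequality, we obtain
$$\sqrt{2(1-\beta)\ell}\le\|\tilde W\|+\beta N\,\Big\|\Big(kY_0+hZ_0-\frac{W_0}{\beta N}\Big)^+\Big\|.$$
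The law of $(A_0,W_0)/(1-\beta)$ does not depend on $N$, and $\beta N$ is of order $1/N$. By dominated convergence and (3), the square of the last norm tends to $2\kappa(1-\rho^2)$. Hence $\ell\le(1-\rho^2+o(1))\kappa N^2\beta^2$, which matches the converse. ∎

## Appendix C: Proof of Theorem 2

*1) Overtaking has little effect.* Let $U\ge0$ be a function of $(A_j,X_j)_{j\le0}$. A task $j\ge0$ with $\beta_j<1$ finishes no earlier than $t_0+T_0$. One with $\beta_j=1$ finishes no earlier than $t_j+MS_j$.

Thus $D_0\ge\min\{T_0,U\}$ unless some $j\ge0$ has both $t_j-t_0<U$ and $MS_j<U$. Given $(A_j,X_j)_{j\le0}$, this exception has probability at most $(1+\xi U)U/M$. Therefore
$$\mathbb E[A_0D_0]\ge\mathbb E[A_0\min\{T_0,U\}]-\frac{\mathbb E[A_0U^2(1+\xi U)]}{M}.\tag{10}$$

*2) Range of the TGR.* Suppose that $\bar\Delta\le\Delta_*$. Then $\xi>1/4$ by (2), and $\xi\le1+1/M\le2$ for large $N$ by (1). Put
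$$U_r=\max_{0\le i\le r}\Big(\sum_{j=-i}^0X_j-(t_0-t_{-i})\Big).$$
Writing the gaps as unit exponentials divided by $\xi$ shows that $\xi\,\mathbb E[A_0U_r]$ is nondecreasing in $\xi$. At $\xi=0.9$, it tends to $f(0.9)-1/0.9=9.1$ as $r\to\infty$. Fix $r$ such that it exceeds 4 there.

The workload recursion gives $T_0\ge U_r-\sum_{j=-r}^0\beta_jX_j$. By Cauchy–Schwarz and (1), $\mathbb E[A_0\beta_jX_j]=O(N^{-1/2})$. If $\xi\ge0.9$, then (10) with $U=U_r$ gives $\bar\Delta\ge4-o(1)$, a contradiction. Hence $\xi\in[1/4,0.9]$ for large $N$.

*3) Converse.* Apply (10) with $U=\hat T_0$, followed by Lemma 1 and (1). For every $x\ge0$,
$$f(\xi)-\bar\Delta\le g+\frac CN\le\frac xM+\mathbb E(\Gamma-x)^++\frac CN.\tag{11}$$
The variable $\Gamma$ has an exponential tail, uniformly over this range of $\xi$. Taking $x$ to be a large multiple of $L$ gives $f(\xi)-\Delta_*=O(L/N)$. Since $f''\ge32$, it follows that $|\xi-\rho|=O(\sqrt{L/N})$.

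Let $\theta=(1-\xi)\ln(1/\xi)$. For large $N$, we have $\theta<0.3$ and $\xi>0.5$. Also $\hat Q_0\le\hat Q_{-1}+1$, the variable $\hat Q_{-1}$ is independent of $A_0$, and $\mathbb P(\hat Q_{-1}/(1-\xi)\ge y)\le e^{-\theta y}$ for all real $y$. Hence
$$\mathbb P(\Gamma>x)\le e^{-\theta x+3\theta/(1-\xi)}\,\mathbb Ee^{\theta A_0}\le Ce^{-\theta x}.$$
Taking $x=L/\theta$ in (11) yields
$$N(\Delta_*-\bar\Delta)\le\frac L{m\theta}+C=\frac{L}{m(1-\rho)a}+O(1).$$

*4) Achievability.* The threshold satisfies $q=L/a+O(1)$ and $\rho^q=O(1/N)$. The local queue is a birth–death chain with $\mathbb P(Q_0=q)\ge(1-\rho)\rho^q$. Its offloading rate is continuous in $p$, zero at $p=0$, and at least $1/M$ at $p=1/2$. The required $p$ therefore exists. Both remote stages have load below one, so they have a steady state [13].

Every local task is whole, so $\mathbb E[W_0\mid\mathcal F_0]=Q_0$. Lemma 1 gives
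$$g\ge\frac{(1-1/L)(q-1/\rho)}{(1-\rho)M}=\frac{L}{M(1-\rho)a}-O(1/N).$$

Let $J\ge1$ be the first later task that is computed locally. Then $D_0\le T_0+\beta_0(t_J-t_0+X_J)$. Since $p\le1/2$, we have $\mathbb E[t_J-t_0+X_J\mid\mathcal F_0]\le2/\rho+1$. By (3),
$$\mathbb E[A_0\beta_0]\le\mathbb E[A_0;\hat Q_0\ge q]=\rho^q=O(1/N).$$
Thus (2) gives $\bar\Delta\le\Delta_*-g+O(1/N)$, as required. ∎

## Appendix D: Proof of Theorem 3

*1) A sum.* For $0<x<1$, define
$$F_N(x)=\sum_{i\ge1}i\,x^iN^{-1/i},\qquad\alpha=\ln(1/x),\qquad i_0=\sqrt{L/\alpha}.$$
The $i$th term equals $e^{-2\sqrt{\alpha L}}\,i\,e^{-\alpha(i-i_0)^2/i}$. Outside $[i_0/2,2i_0]$, we have $(i-i_0)^2/i\ge\max\{i,i_0\}/4$, so these terms total $o(e^{-2\sqrt{\alpha L}})$.

Inside this interval, substitute $i=i_0+y\sqrt{i_0}$. After removing the factor $i_0^{3/2}e^{-2\sqrt{\alpha L}}$, we obtain a Riemann sum dominated by $2e^{-\alpha y^2/2}$ and converging to $\int e^{-\alpha y^2}dy$. Hence, uniformly on compact subsets of $(0,1)$,
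$$F_N(x)\sim\sqrt\pi\,\alpha^{-5/4}L^{3/4}e^{-2\sqrt{\alpha L}}.\tag{12}$$

Write $F_N=F_N(\rho)$. By (12), $F_N(x)\sim F_N$ if $x-\rho=o(L^{-1/2})$, and $F_N(x)=o(F_N)$ for fixed $x<\rho$. It remains to prove that $\Sigma^{\rm split}_N\sim F_N/m$.

*2) Two lower bounds on the waiting loss.* Take a splitting policy with $\bar\Delta\le\Delta_*$. By Theorem 2, $|\xi-\rho|=O(\sqrt{L/N})$. Put $b=M\beta_0$ and $z=b/(1+b)$.

We have $R_0\ge bS_0$, and $\mathbb E(bS_0-w)^+=be^{-w/b}$ for fixed $b>0$ and $w\ge0$. Given $\mathcal F_0$, the variable $T_0$ is a sum of $Q_0+1$ independent exponentials of mean at most one, independent of $S_0$. Consequently,
$$\ell\ge\xi\,\mathbb E[A_0\,b\,z^{Q_0+1}].\tag{13}$$

A policy could evade (13) by offloading heavily after very short gaps. We exclude this through the delay caused to the next task. FCFS gives $R_1\ge bS_0-A_1$, and also $T_1\le T_0+X_1$. Furthermore,
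$$\mathbb E[A_1e^{-A_1/b}\mid\mathcal F_0]=\frac{\xi}{(\xi+1/b)^2}\ge\xi z^2 .$$
By stationarity, $\ell=\xi\,\mathbb E[A_1(R_1-T_1)^+]$, and so
$$\ell\ge\xi^2\,\mathbb E[b\,z^{Q_0+4}].\tag{14}$$

*3) Converse.* Let $I=\max\{\hat Q_0+1,3\}$. Average (13) and (14), and use (4) and Lemma 1. This gives
$$\Delta_*-\bar\Delta\le\xi\,\mathbb E\Psi,\qquad \Psi=b\Big(\frac\Gamma M-\frac{A_0z^I}2-\frac{\xi z^{I+3}}2\Big).$$
Since $\Psi\le\Gamma$, the event $\Gamma>\xi M/4$ contributes an amount exponentially small in $N$. Outside that event, $\Psi>0$ implies both
$$z^{I+3}<\frac12\qquad\text{and}\qquad z<y:=\Big(\frac{2\Gamma}{MA_0}\Big)^{1/I}.$$
Bernoulli's inequality turns the first condition into $1+b<2(I+3)$. Since $b=z+(1+b)z^2$, it follows that, outside that event,
$$M\Psi\le\Gamma y+2(I+3)\Gamma y^2.\tag{15}$$
The right side no longer depends on the offloading decisions.

The event $I=3$ contributes $O(N^{-1/3})$ to its mean, because there $\Gamma\le A_0+C$, and $A_0^{-2/3}$ is integrable.

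For $i\ge4$, (3) shows that $\mathbb P(I=i)=(1-\xi)\xi^{i-1}$. Given $I=i$, the gap $A_0$ is a unit exponential and $\Gamma=A_0+(i+1)/(1-\xi)$. As $i\to\infty$,
$$\frac{(1-\xi)\Gamma}{i}\Big(\frac{2\Gamma}{mA_0}\Big)^{d/i}\to1\qquad(d=1,2),$$
uniformly for $\xi$ near $\rho$. These quantities are bounded by $C(1+A_0)^2(1+A_0^{-1/2})$. Dominated convergence therefore gives a bounded sequence $\varepsilon_i\to0$, independent of $N$, such that
$$\mathbb E[\Gamma y\mid I=i]\le\frac{(1+\varepsilon_i)\,i}{1-\xi}N^{-1/i},\qquad\mathbb E[\Gamma y^2\mid I=i]\le C\,i\,N^{-2/i}.$$
Taking expectations in (15), we obtain
$$M(\Delta_*-\bar\Delta)\le\sum_{i\ge4}(1+\varepsilon_i)\,i\,\xi^iN^{-1/i}+C\sum_{i\ge4}i^2\xi^iN^{-2/i}+O(N^{-1/3}).$$

By Step 1, the first sum is $(1+o(1))F_N$. With $\alpha=\ln(1/\xi)$, we have $3\alpha i/4+2L/i\ge\sqrt{6\alpha L}$. The second sum is thus $O(e^{-\sqrt{6\alpha L}})=o(F_N)$. Hence $\Sigma_N^{\rm split}\le(1+o(1))F_N/m$.

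*4) Gain of policy (6).* Put $b_i=\min\{\eta^4N^{-1/i},1/L\}$, which is nondecreasing in $i$. Then $\beta_n=b_{Q_n+1}/M$, and $1-\beta_n\ge1-1/M\ge\eta$ for large $N$. A steady state exists, since the local queue empties whenever the uncontrolled queue does and the remote loads are at most $1/L$.

Lemma 1 gives
$$Mg\ge\frac\rho{1-\rho}\,\mathbb E\Big[b_{Q_0+1}\Big(\big(1-\tfrac1M\big)Q_0-\tfrac1\rho\Big)\Big].$$
By coupling, $Q_0$ lies between the queue lengths of M/M/1 queues with loads $\rho'=\rho(1-1/M)$ and $\rho$. The cap $1/L$ is inactive for $i=O(\sqrt L)$. Monotonicity and Step 1 now yield
$$\mathbb E[Q_0b_{Q_0+1}]\ge\sum_{i\ge1}(1-\rho')(\rho')^{i-1}(i-1)b_i\sim\frac{1-\rho}{\rho}\,\eta^4F_N,$$
$$\mathbb E[b_{Q_0+1}]\le\sum_{i\ge1}\rho^{i-1}N^{-1/i}=o(F_N).$$
Thus $Mg\ge(\eta^4-o(1))F_N$.

*5) Loss of policy (6).* By (5),
$$(R_0-T_0)^+\le\sum_{r\ge0}\Big(\sum_{j=-r}^0\sigma_j-(t_0+T_0-t_{-r})\Big)^+.$$
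The quantity $t_0+T_0-t_{-r}$ is at least $W_{-r}+\sum_{j=-r}^0(1-\beta_j)X_j$, and also at least $t_0-t_{-r}$. We combine these two bounds with weights $\eta$ and $1-\eta$.

Fix $r$, work on the event $Q_{-r}=q$, and put $i=q+r+1$. For $-r\le j\le0$ we have $Q_j+1\le i$, and hence $\sigma_j\le b_i(Y_j+Z_j)$. The $r$th summand is therefore at most $\Xi^+$, where
$$\Xi=b_i\sum_{j=-r}^0(Y_j+Z_j)-\eta W_{-r}-\eta^2\sum_{j=-r}^0X_j-(1-\eta)\sum_{j=-r+1}^0A_j .$$
Use $\Xi^+\le e^{s\Xi}/s$ with $s=\eta/b_i$. Given $\mathcal F_{-r}$, all the exponential variables in $\Xi$ are independent. They contribute the following factors to the mean of $e^{s\Xi}$.

- Each of the $r+1$ pairs $(Y_j,Z_j)$ contributes $(1-\eta)^{-2}$.
- Each of the $q$ residual times and the $r+1$ variables $X_j$ contributes at most $1/(s\eta^2)\le\eta N^{-1/i}$. Their product is at most $\eta^i/N$.
- Each of the $r$ gaps contributes $\rho/(\rho+s(1-\eta))$. This is at most $\rho(1-\eta)^2$ for large $N$, since $s\ge\eta L$.

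The loss also carries the weight $\rho A_0$. For $r\ge1$, this weight replaces the factor of $A_0$ by its square, which is smaller, and $\mathbb P(Q_{-r}=q)\le\rho^q$. For $r=0$, (3) gives $\rho\,\mathbb E[A_0;Q_0=q]\le\rho^q$.

The pair $(q,r)$ therefore contributes at most
$$\frac{b_i\,\rho^{i-1}\eta^i}{\eta(1-\eta)^2N}$$
to $\ell$. There are $i$ pairs with $q+r+1=i$, so
$$N\ell\le\frac{F_N(\eta\rho)}{\rho(1-\eta)^2}=o(F_N).$$
By (4), the cell saving is $N(g-\ell)\ge(\eta^4-o(1))F_N/m$. Letting $\eta\uparrow1$ completes the proof. ∎
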